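# What an SPSA Run Knows about the Optimal Performance

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous perturbation stochastic approximation (SPSA) minimizes a noisy black box, but the average of its outputs is too biased to give a confidence interval (CI) for the minimum. Existing remedies either change the sampling or give up the rate $n^{-1/2}$. We ask how much the record of an unmodified run says about the minimum. Let the step and perturbation sizes decay as $k^{-\eta}$ and $k^{-\nu}$, and put $\kappa=\min(\nu,\eta/2-\nu)$. For a strongly convex $C^m$ objective with $m\ge3$, we prove that locally uniform root-$n$ inference is possible if and only if $\kappa\ge 1/(2m)$. A single online least-squares fit achieves it. For $\kappa<1/4$, the fit attains the exact efficiency bound for Gaussian noise. At the classical schedule $(\eta,\nu)=(1,1/6)$, this bound is four times the variance of an oracle who knows the minimizer, in every dimension. At the only schedule with $\kappa=1/4$, root-$n$ CIs exist, but no locally uniform root-$n$ estimator is asymptotically normal.

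## 1 Introduction

A black box takes an input $\theta$ from a compact convex set $\Theta\subset\mathbb R^p$ and returns
$$Y(\theta)=\mu(\theta)+\sigma(\theta)\epsilon_\theta ,$$
where $\epsilon_\theta$ is fresh noise with mean zero and variance one. Whoever tunes such a system usually wants both a good input and a CI for the optimal performance $\mu^*=\mu(\theta^*)=\min_\Theta\mu$. Lian, Hu, Wu and Zheng (2025) call these the dual tasks of optimization and statistical inference.

SPSA (Spall, 1992) is a standard tool for the first task. Often the optimizer is already in production, or the experiment has ended, so the second task must use the observations that SPSA collected.

The literature suggests that these observations are inadequate. Mokkadem and Pelletier (2007) smooth the outputs of a Kiefer–Wolfowitz algorithm. Their estimator of $\mu^*$ has error of order $n^{-1/3}$ when the optimizer is tuned optimally, and it never reaches $n^{-1/2}$. They recover the parametric rate by adding evaluations at the iterates, as do Akhavan, Pontil and Tsybakov (2020). Wu et al. (2022) argue that no two-point schedule gives the sample average a centered central limit theorem (CLT), and they introduce a four-point design. Lian et al. (2025) keep SPSA and apply exponential smoothing with a constant gain $\gamma$, which gives intervals of width $\sqrt\gamma$.

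The negative findings in these papers concern particular estimators. We ask what the *best* estimator can extract from the record of the run. To our knowledge, this question has not been studied. Our contributions are as follows.

- We determine exactly which polynomial schedules support root-$n$ inference for $\mu^*$, and give one online estimator that works for all of them (Theorems 1–3).
- We identify the efficiency bound for $\kappa<1/4$ and attain it. For the usual schedules it is an explicit product that depends only on $\nu$ (Proposition 1).
- At $(\eta,\nu)=(1,1/4)$, the schedule used to obtain $\sqrt n$ regret, we prove that a locally uniform normal limit at rate $\sqrt n$ is impossible for every estimator. We nevertheless give an asymptotically exact CI.
- For $\eta=1$ and $1/6\le\nu<1/4$, we reduce the efficient method to a simple linear regression (Proposition 2).

Several ingredients have precedents. Lai and Robbins (1981) and Frees and Ruppert (1990) apply least squares to Robbins–Monro trajectories. Belitser, Ghosal and van Zanten (2012) estimate a maximum by fitting a polynomial on a design built for that purpose. Lam, Zhang and Zhang (2019) combine finite-difference estimates along a decaying perturbation sequence, using weights with two decay rates. Our diffusion approximation follows Kushner and Yin (2003). Our lower bounds use the Gaussian-prior argument of local asymptotic theory (van der Vaart, 1998; see Jeganathan, 1982, for random information). Shen et al. (2026) develop efficiency theory for adaptive experiments under a stability condition.

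Section 2 presents the algorithm, and Section 3 gives its limit theory. Section 4 contains the lower bounds and the comparison with earlier methods. Section 5 concludes. The proofs are in the appendices.

## 2 Algorithm

### 2.1 Algorithm description

Let $a_k=Ak^{-\eta}$ and $c_k=Ck^{-\nu}$ with $A,C>0$, and fix $\theta_1\in\Theta$. In iteration $k$, SPSA draws a random direction $u_k$ and takes $\tau$ independent outputs at each of the points $x_k^\pm=\theta_k\pm c_ku_k$. With batch means $y_k^\pm$, it sets
$$\theta_{k+1}=\Pi_\Theta[\theta_k-a_kg_k],\qquad g_k=\frac{y_k^+-y_k^-}{2c_k}\,u_k, \tag{1}$$
where $\Pi_\Theta$ is the Euclidean projection. Write $\bar y_k=(y_k^++y_k^-)/2$.

Let $\phi_j(x)$ be the vector of monomials of degree at most $j$. The constant monomial has index $0$, and the linear ones come next.

> **Algorithm 1. SPSA with a running polynomial fit**
>
> *Input:* a degree $m\ge3$ and a confidence level $1-\alpha$. Set $G_0=I$ and $J_0=0$.
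>
> 1. For $k=1,\dots,n$, perform the step (1) and update
> $$G_k=G_{k-1}+\tfrac12\sum_\pm\phi_m(x_k^\pm)\phi_m(x_k^\pm)^{\mathsf T},\qquad J_k=J_{k-1}+\tfrac12\sum_\pm\phi_m(x_k^\pm)y_k^\pm .$$
> 2. Put $\hat Q_n(x)=\phi_m(x)^{\mathsf T}G_n^{-1}J_n$. Let $\hat\theta_n$ minimize $\hat Q_n$ over $\{x\in\Theta:\|x-\theta_n\|\le1/\log n\}$.
> 3. Compute
> $$\hat\mu_n=\hat Q_n(\hat\theta_n),\qquad \hat K_n=n\,\phi_m(\hat\theta_n)^{\mathsf T}G_n^{-1}\phi_m(\hat\theta_n),\qquad v_n=\frac1{4n}\sum_{k\le n}(y_k^+-y_k^-)^2 .$$
>
> *Output:* $\hat\theta_n$ and the interval $\hat\mu_n\pm z_{1-\alpha/2}\sqrt{v_n\hat K_n/n}$.

The fit never influences the sampling, and its storage does not grow with $n$. For the single schedule $(\eta,\nu)=(1,1/4)$, the normal quantiles must be replaced as described in Section 3.3.

### 2.2 On the estimators

This subsection gives intuition only.

**Why averaging fails.** If $\nabla^2\mu\succeq\lambda I$ and $\mathsf E\|u_k\|^2=1$, then $\mathsf E\bar y_k\ge\mu^*+\lambda c_k^2/2$. Every average of $\bar y_1,\dots,\bar y_n$ with fixed nonnegative weights therefore has bias at least $\lambda c_n^2/2$. At $\nu=1/6$ this is of order $n^{-1/3}$.

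**Why the record suffices.** The bias changes with $k$ in a known way, so it can be extrapolated away. At $\nu=1/6$ with unit directions, the efficient estimator gives $\bar y_k$ a weight close to $n^{-1}\{4-2(k/n)^{-1/3}\}$. The first eighth of the run receives negative weight.

**Two sources of exploration.** The perturbations have size $k^{-\nu}$, and the random fluctuations of $\theta_k$ have size $k^{-\rho}$, where
$$\rho=\eta/2-\nu .$$
A regression can use either source. What matters is the larger one, of size $k^{-\kappa}$ with
$$\kappa=\min(\nu,\rho)\le 1/4 .$$
The equality $\kappa=1/4$ holds only for $(\eta,\nu)=(1,1/4)$.

## 3 Convergence Analysis

Let $\mathcal X$ be a compact convex set containing all possible queries.

**Assumptions.**

- **A1.** (a) $\mu\in C^m(\mathcal X)$ with $m\ge3$. (b) $\nabla^2\mu\succeq\lambda I$ for some $\lambda>0$, and $\theta^*$ is interior to $\Theta$. (c) $\sigma$ is continuous, $\sigma(\theta^*)>0$, and $\sup_\theta\mathsf E|\epsilon_\theta|^q<\infty$ for some $q>2/\eta$.
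- **A2.** The $u_k$ are independent copies of a bounded, almost surely nonzero, orthogonally invariant vector $u$ with $\mathsf E\|u\|^2=1$.
- **A3.** $0<\eta\le1$ and $0<\nu<\eta/2$. If $\eta=1$, then $A\lambda/p>1/4$.

**Remark 1.** Lian et al. (2025) take $m=3$ and $u$ uniform on the unit sphere. A3 includes all their exponents. A lower bound on $A$ is the usual requirement for steps of order $1/k$.

We say that a limit holds *locally uniformly* if it is unchanged when the run of length $n$ is made on any sequence $\mu^{(n)}\to\mu$ in $C^m(\mathcal X)$. In that case $\theta^*$ and $\mu^*$ refer to $\mu^{(n)}$.

Put $H=\nabla^2\mu(\theta^*)$ and $s^2=\sigma^2(\theta^*)/(2\tau)$. An oracle who spends all $2n\tau$ evaluations at $\theta^*$ obtains a sample mean with variance $s^2/n$.

### 3.1 Weak convergence of the performance estimator

We first describe the limit of the rescaled queries. Define
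$$B=\frac Ap H-\kappa\mathbf 1\{\eta=1\}I,\qquad \omega=\frac{As}{C\sqrt p}\mathbf 1\{\rho\le\nu\},\qquad C_0=C\,\mathbf 1\{\nu\le\rho\}.$$
The matrix $B$ is positive definite by A3. Let $W$ and $\bar W$ be independent two-sided standard Brownian motions in $\mathbb R^p$ and $\mathbb R$. Let $Z$ be the stationary Ornstein–Uhlenbeck process
$$dZ(r)=-BZ(r)\,dr-\omega\,dW(r).$$
Take $U$ uniform on $(0,1)$, with $U$, $u$ and $(W,\bar W)$ independent, and set
$$X=U^{-\kappa}\big(Z(\log U)+C_0u\big).$$
Let $\mathcal Z$ be the $\sigma$-field generated by $Z$ if $\eta=1$, and the trivial $\sigma$-field if $\eta<1$. Finally, let $d$ be the largest integer with $d\kappa<1/2$, and define
$$M=\mathsf E[\phi_d(X)\phi_d(X)^{\mathsf T}\mid\mathcal Z],\qquad K=(M^{-1})_{00}. \tag{2}$$
The matrix $M$ is finite because $2d\kappa<1$, and it is invertible by Lemma 3. It is deterministic unless $\eta=1$ and $\nu\ge1/4$.

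**Theorem 1.** *Under A1–A3, let $1/(2m)\le\kappa<1/4$. Then, locally uniformly,*
$$\big(\sqrt n(\hat\mu_n-\mu^*),\ \hat K_n,\ v_n\big)\Rightarrow\big(s\sqrt K\,\mathcal N,\ K,\ s^2\big),$$
*where $\mathcal N$ is standard normal and independent of $K$. Moreover, $\hat\theta_n-\theta^*=O_P(n^{\kappa-1/2})$.*

The proof is in Appendix B.1. The continuous mapping theorem gives the following consequence.

**Corollary 1.** *In the setting of Theorem 1, the interval of Algorithm 1 has length $O_P(n^{-1/2})$, and its coverage tends to $1-\alpha$ locally uniformly.*

**Remark 2.** At $\kappa=1/(2m)$, the error of $\hat\theta_n$ is $O_P(n^{-(m-1)/(2m)})$. This is the minimax order for $m$-smooth objectives (Polyak and Tsybakov, 1990). Thus a plain two-point run solves both tasks at their best rates. The fit can also be much more accurate than the run itself. For $(\eta,\nu)=(1,1/3)$, the iterates fluctuate at scale $n^{-1/6}$, while $\hat\theta_n$ has error $O_P(n^{-1/3})$.

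### 3.2 The variance inflation factor

The number $K$ is the ratio of the asymptotic variance to that of the oracle.

**Proposition 1.** *(a) If $\nu<\rho$ and $\|u\|=1$, then*
$$K=\prod_{1\le j<1/(4\nu)}\Big(\frac1{2j\nu}-1\Big)^2 .$$
*(b) Let $1/8\le\kappa<1/4$. Put $\beta_4=\mathsf E\|u\|^4$ if $\nu<\rho$, and put $\beta_4=1+2/p$ if $\rho<\nu$ and $\eta<1$. In both cases,*
$$\frac1K=1-\frac{1-4\kappa}{(1-2\kappa)^2\,\beta_4}.$$

The proof is in Appendix B.2. In case (a), $K=4$ at $\nu=1/6$ and $K=9/4$ at $\nu=1/5$, whatever the dimension and the objective. At $\nu=1/(2m)$, the CI is wider than the oracle's by the factor
$$\sqrt K=\binom{m-1}{\lfloor (m-1)/2\rfloor}=2,\,3,\,6,\,10,\dots\qquad(m=3,4,5,6,\dots).$$

For the most common schedules, one regressor is enough.

**Proposition 2.** *Under A1–A3, let $1/6\le\nu<1/4<\rho$. Let $\tilde\mu_n$ be the intercept in the least-squares regression of $\bar y_k$ on $c_k^2\|u_k\|^2$, $k\le n$. Then $\sqrt n(\tilde\mu_n-\mu^*)\Rightarrow s\sqrt K\,\mathcal N$ locally uniformly.*

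The proof is in Appendix B.3. Since $K$ is known here, the interval $\tilde\mu_n\pm z_{1-\alpha/2}\sqrt{v_nK/n}$ needs only five scalar running sums.

### 3.3 The critical schedule

Let $(\eta,\nu)=(1,1/4)$, so that $d=1$. For $b=(b_0,b_1)\in\mathbb R\times\mathbb R^p$, define $\Psi(b)=b_0-\frac12b_1^{\mathsf T}H^{-1}b_1$. Put
$$S=s\int_{-\infty}^0e^{r/2}\phi_1\big(e^{-r/4}Z(r)\big)\,d\bar W(r)+\Big(0,\ \frac{Cs}{\sqrt p}\int_{-\infty}^0e^{r/4}\,dW(r)\Big). \tag{3}$$
Let $\mathcal L(\,\cdot\,;H,s)$ be the distribution function of $\Psi(M^{-1}S)$. It involves no unknown quantities other than $H$ and $s$.

**Theorem 2.** *Under A1–A3, let $(\eta,\nu)=(1,1/4)$. Then $\sqrt n(\hat\mu_n-\mu^*)\Rightarrow\Psi(M^{-1}S)$ locally uniformly. The interval*
$$\Big\{y:\ \tfrac\alpha2\le\mathcal L\big(\sqrt n(\hat\mu_n-y);\ \nabla^2\hat Q_n(\hat\theta_n),\ \sqrt{v_n}\big)\le1-\tfrac\alpha2\Big\}$$
*is well defined with probability tending to one. It has length $O_P(n^{-1/2})$, and its coverage tends to $1-\alpha$ locally uniformly.*

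The proof is in Appendix B.1. Akhavan et al. (2020) observed that the sample average has error of order $n^{-1/2}$ at this schedule. Its bias has the same order, so that observation does not give a calibrated interval.

## 4 Comparative Analysis

### 4.1 Bounds for all estimators

Let $\check\mu_n$ be any estimator based on the full record of the first $n$ iterations. Define its local guarantee by
$$\mathcal P(t)=\inf\ \liminf_{n\to\infty}\ \mathsf P_{\mu^{(n)}}\Big\{\sqrt n\,\big|\check\mu_n-\min_\Theta\mu^{(n)}\big|\le t\Big\},$$
where the infimum is over all sequences $\mu^{(n)}\to\mu$ in $C^m(\mathcal X)$.

**Theorem 3.** *Assume A1–A3 and Gaussian noise with constant $\sigma$. The following hold for every estimator and every $t>0$.*

*(a) If $1/(2m)\le\kappa<1/4$, then $\mathcal P(t)\le\mathsf P\{s\sqrt K\,|\mathcal N|\le t\}$. Equality holds for $\hat\mu_n$.*

*(b) If $\kappa=1/4$, then $1-\mathcal P(t)\ge L^{-1}e^{-Lt}$, for a constant $L$ that depends on neither $t$ nor the estimator. Hence $\sqrt n(\check\mu_n-\mu^*)$ cannot converge locally uniformly to a normal law.*

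*(c) If $\kappa<1/(2m)$, then $\mathcal P(t)=0$.*

The proof is in Appendix B.4.

**Remark 3.** When $K$ is deterministic, part (a) shows that any locally uniformly valid interval $\check\mu_n\pm t/\sqrt n$ has $t\ge z_{1-\alpha/2}\,s\sqrt K$. Parts (a) and (b) use only polynomial perturbations of $\mu$, so assuming more smoothness does not remove them.

### 4.2 Comparison with existing methods

**Smoothing.** At $\nu=1/6$, the bias bound of Section 2.2 limits every fixed average with nonnegative weights to accuracy $n^{-1/3}$. This covers the constant-gain and multi-time-scale smoothers, apart from their vanishing initial terms. Proposition 2 obtains $n^{-1/2}$ from the same observations, with the best possible constant.

**Additional evaluations.** The root-$n$ estimators of Mokkadem and Pelletier (2007) need observations that the optimizer does not use. Theorem 1 shows that such observations are unnecessary for the rate. Theorem 3 gives the exact cost of doing without them.

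**Four-point method.** Wu et al. (2022) sample at two radii in the ratio $1:h$, with frequencies in the ratio $h^2:1$. For $1/6<\nu<1/4$ they obtain the inflation factor $(h^2+1)^2/(h^2-1)^2$. To compare like with like, let two-point SPSA draw $\|u\|$ from the same mixture of radii, normalized as in A2. Then $\beta_4=(h^2+1)^2/(4h^2)$, and Proposition 1 gives
$$\frac1K=1-\frac{4h^2}{(h^2+1)^2}\cdot\frac{1-4\nu}{(1-2\nu)^2}>\Big(\frac{h^2-1}{h^2+1}\Big)^2 .$$
Our variance is thus strictly smaller for every $h>1$. For $h=3$ and $\nu=1/5$, the two factors are $5/4$ and $25/16$. Our result also includes the optimal exponent $\nu=1/6$.

### Summary

Table 1 specializes the results to the smoothness and the directions used by Lian et al. (2025).

**Table 1.** Inference for $\mu^*$ from an SPSA record, with $m=3$, $\eta=1$ and $\|u\|=1$.

| Exponent | Root-$n$ CI | Limit of $\sqrt n(\hat\mu_n-\mu^*)$ |
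|---|---|---|
| $0<\nu<1/6$ | impossible | — |
| $1/6\le\nu<1/4$ | yes | normal and efficient, $K=(\frac1{2\nu}-1)^2$ |
| $\nu=1/4$ | yes | not normal, and no estimator has a locally uniform normal limit |
| $1/4<\nu\le1/3$ | yes | mixed normal and efficient |
| $1/3<\nu<1/2$ | impossible | — |

## 5 Conclusion

The record of an SPSA run supports root-$n$ inference for the optimal performance exactly when its queries approach the minimizer at least as fast as $k^{-1/(2m)}$. Away from the critical schedule, the loss against an oracle is the factor $K$ in (2), and a least-squares fit attains it.

The results are asymptotic in fixed dimension, and we report no simulations. The normal approximation for $\hat\mu_n$ neglects a term of order $n^{2\kappa-1/2}$, so it may be slow when $\kappa$ is near $1/4$. Rates for the coverage error, and the optimal estimator at the critical schedule, remain open.

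## References

Akhavan, A., Pontil, M., Tsybakov, A. B. (2020). Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS* 33.

Belitser, E., Ghosal, S., van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.* 40, 2850–2876.

Borwein, P., Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities.* Springer.

Frees, E. W., Ruppert, D. (1990). Estimation following a sequentially designed experiment. *J. Amer. Statist. Assoc.* 85, 1123–1129.

Hall, P., Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Jacod, J., Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Jeganathan, P. (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā A* 44, 173–212.

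Kurtz, T. G., Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* 19, 1035–1070.

Kushner, H. J., Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer.

Lai, T. L., Robbins, H. (1981). Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Z. Wahrsch. Verw. Gebiete* 56, 329–360.

Lam, H., Zhang, X., Zhang, X. (2019). Enhanced balancing of bias-variance tradeoff in stochastic estimation: a minimax perspective. arXiv:1902.04673.

Lian, T., Hu, J.-Q., Wu, Y., Zheng, Z. (2025). Black-box optimization with simultaneous statistical inference for optimal performance. arXiv:2501.07795.

Mokkadem, A., Pelletier, M. (2007). A companion for the Kiefer–Wolfowitz–Blum stochastic approximation algorithm. *Ann. Statist.* 35, 1749–1772.

Polyak, B. T., Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* 26, 126–133.

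Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K., Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

Spall, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37, 332–341.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Wu, Y., Zheng, Z., Zhang, G., Zhang, Z., Wang, C. (2022). Adaptive A/B tests and simultaneous treatment parameter optimization. arXiv:2210.06737.

## Appendix A. Auxiliary Lemmas

**Conventions.** We work directly with a sequence $\mu^{(n)}\to\mu$, and let each run continue indefinitely. For large $n$, these functions share:

- bounds on their derivatives, and a modulus of continuity for the derivatives of order $m$;
- a positive lower bound on the distance from the minimizer to $\partial\Theta$;
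- A1(b) and A3, after a slight decrease of $\lambda$.

All constants below are therefore independent of $n$. We drop the superscript and move the minimizer to the origin. The Hessian there is $H_n\to H$.

Let $\mathcal F_k$ be the history before $u_k$ is drawn, and let $\mathsf E_k=\mathsf E[\,\cdot\mid\mathcal F_k]$. Put
$$h_k=k^{-\eta},\qquad e_k^\pm=y_k^\pm-\mu(x_k^\pm),\qquad \bar e_k=\frac{e_k^++e_k^-}2,\qquad \delta_k=\frac{e_k^+-e_k^-}2 .$$
Given $(\mathcal F_k,u_k)$, the errors $e_k^\pm$ are independent and centered, with variances $\sigma^2(x_k^\pm)/\tau$ and bounded $q$th moments. Also $\mathsf E\,uu^{\mathsf T}=I/p$.

We use three standard results.

- **Martingale CLT** (Hall and Heyde, 1980, Corollary 3.1; Jacod and Shiryaev, 2003, Theorem VIII.3.33). Consider a martingale difference array whose summed conditional $q$th absolute moments tend to zero in probability, for some $q>2$. If the summed conditional covariances tend in probability to a constant $V$, the sum converges to $N(0,V)$. If their sum up to time $t$ tends in probability to $tI$ for each $t$, the partial-sum process converges to standard Brownian motion.
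- **Lenglart's inequality.** A square-integrable martingale $\mathcal M$ starting at zero satisfies $\mathsf P\{\max_{k\le n}|\mathcal M_k|\ge a\}\le b/a^2+\mathsf P\{\langle\mathcal M\rangle_n\ge b\}$ for $a,b>0$.
- **Convergence of stochastic integrals** (Kurtz and Protter, 1991, Theorem 2.2). Let $(F_n,W_n)\Rightarrow(F,W)$ in the Skorokhod topology, where $F_n$ is adapted and $W_n$ is a martingale with $\sup_n\mathsf E[W_n]_t<\infty$ for each $t$. Then $\int F_n(r-)\,dW_n(r)$ converges to $\int F(r-)\,dW(r)$, jointly with $(F_n,W_n)$.

**Lemma 1.** *Let $0<\zeta\le\min(\rho,2\nu)$, with $\zeta<A\lambda/p$ if $\eta=1$. For every $r>0$, uniformly over deterministic weights $w_k\ge0$,*
$$\sum_kw_k\big(1+\|k^\zeta\theta_k\|\big)^r=O_P\Big(\sum_kw_k\Big).$$

*Proof.* Let $\Omega_N=\{|\delta_k|\le h_k^{-1/2}\text{ for all }k\ge N\}$. Then $\mathsf P(\Omega_N^c)=O(\sum_{k\ge N}k^{-q\eta/2})$, which tends to zero as $N\to\infty$. By Markov's inequality, it suffices to bound $\mathsf E[\|k^\zeta\theta_k\|^{2r}\mathbf 1_{\Omega_N}]$ uniformly in $k$, for each $N$ and each integer $r\ge1$.

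Put $z=k^\zeta\theta_k$. Taylor's formula gives $k^\zeta(\theta_k-a_kg_k)=z+\Delta$, where
$$\Delta=-Ah_kk^\zeta u_ku_k^{\mathsf T}\nabla\mu(\theta_k)+O(h_kk^{\zeta-2\nu})-\frac ACk^{\zeta-\rho}\sqrt{h_k}\,\delta_ku_k. \tag{4}$$
Let $\tilde\Delta$ be obtained by replacing $\delta_k$ with $\tilde\delta_k=\delta_k\mathbf 1\{|\delta_k|\le h_k^{-1/2}\}$. Given $(\mathcal F_k,u_k)$, the mean of $\sqrt{h_k}\tilde\delta_k$ and all its absolute moments of order at least two are $O(h_k)$. Hence
$$\mathsf E_k[z^{\mathsf T}\tilde\Delta]\le-\frac{A\lambda}ph_k\|z\|^2+O(h_k\|z\|),\qquad \mathsf E_k\|\tilde\Delta\|^j=O(h_k+h_k^j\|z\|^j)\quad(j\ge2).$$
Insert these bounds in
$$\|z+\tilde\Delta\|^{2r}\le\|z\|^{2r}+2r\|z\|^{2r-2}z^{\mathsf T}\tilde\Delta+O\big(\|z\|^{2r-2}\|\tilde\Delta\|^2+\|\tilde\Delta\|^{2r}\big).$$
By the restriction on $\zeta$ and Young's inequality, there is $c>0$ such that, for large $k$,
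$$(1+1/k)^{2r\zeta}\,\mathsf E_k\|z+\tilde\Delta\|^{2r}\le(1-ch_k)\|z\|^{2r}+O(h_k).$$
Let $I_k$ indicate that $\delta_i=\tilde\delta_i$ for $N\le i<k$, and put $V_k=\mathsf E[\|k^\zeta\theta_k\|^{2r}I_k]$. Projection does not increase the norm, so $V_{k+1}\le(1-ch_k)V_k+O(h_k)$ for large $k\ge N$. The earlier terms are bounded because $\Theta$ is compact. Thus $V_k$ is bounded, and $\mathbf 1_{\Omega_N}\le I_k$. ∎

From now on, $z_k=k^\kappa\theta_k$. Lemma 1 applies with $\zeta=\kappa$, and $\|x_k^\pm\|=O(k^{-\kappa}(1+\|z_k\|))$. Taking $w_k=k^{-2}$ and $r=4/\kappa$ gives
$$\sup_k k^{\kappa/2}\|x_k^\pm\|=O_P(1). \tag{5}$$

Let $t_k=\sum_{i<k}h_i$. For $k\ge j$ and $t_k\le t_j+r<t_{k+1}$, define
$$Z^j(r)=z_k,\qquad W^j(r)=\frac{\sqrt p}s\sum_{i=j}^{k-1}\sqrt{h_i}\,\delta_iu_i,\qquad \bar W^j(r)=\frac1s\sum_{i=j}^{k-1}\sqrt{h_i}\,\bar e_i .$$

**Lemma 2.** *For any sequence $j=j_n\to\infty$, $(Z^j,W^j,\bar W^j)\Rightarrow(Z,W,\bar W)$ on compact time intervals.*

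*Proof.* Given $(\mathcal F_i,u_i)$, both $\delta_i$ and $\bar e_i$ have variance $\{\sigma^2(x_i^+)+\sigma^2(x_i^-)\}/(4\tau)$. Their covariance is $\{\sigma^2(x_i^+)-\sigma^2(x_i^-)\}/(4\tau)$. By (5), these tend in probability to $s^2$ and $0$, uniformly in $i\ge j$. The martingale CLT gives $(W^j,\bar W^j)\Rightarrow(W,\bar W)$.

The same argument applies conditionally on any $\mathcal F_j$-events whose probabilities are bounded away from zero. So the limit is independent of any subsequential limit of the tight sequence $z_j$.

By (5) and the definition of $\Omega_N$, the projection is inactive for all $k\ge j$ with probability tending to one. Then (4) yields
$$z_{k+1}-z_k=-h_kBz_k-\frac ACk^{\kappa-\rho}\sqrt{h_k}\,\delta_ku_k-Ah_k\big(u_ku_k^{\mathsf T}-I/p\big)Hz_k+h_k\varrho_k ,$$
where $\|\varrho_k\|\le o(1)(1+\|z_k\|^2+|\delta_k|)$ uniformly in $k\ge j$.

On a compact time interval, the last terms sum to $o_P(1)$ by Lemma 1. The third terms form a martingale with predictable variation $O(\sum h_k^2\|z_k\|^2)=o_P(1)$. The second terms also form a negligible martingale when $\kappa<\rho$. Therefore, uniformly on compact intervals,
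$$Z^j(r)=Z^j(0)-\int_0^rBZ^j(r')\,dr'-\omega W^j(r)+o_P(1).$$
The solution map of this linear equation is continuous, so every subsequential limit solves the stated differential equation.

It remains to identify the initial law. Apply this conclusion from an earlier index $j'$ with $t_j-t_{j'}\to L$. Every limit point of $z_j$ then has the form $e^{-BL}Z'+N(0,\omega^2\int_0^Le^{-2Br}dr)$, with $Z'$ in a fixed tight family. Letting $L\to\infty$ gives the stationary law. ∎

For $0<\varepsilon<1$, define
$$\pi_\ell^\varepsilon(F)=\frac1{2\ell}\sum_{\varepsilon\ell<k\le\ell}\sum_\pm F(\ell^\kappa x_k^\pm),\qquad \pi^\varepsilon(F)=\mathsf E[F(X)\mathbf 1\{U>\varepsilon\}\mid\mathcal Z].$$
Also define
$$M_n=\frac1{2n}\sum_{k\le n}\sum_\pm\phi_d\phi_d^{\mathsf T}(n^\kappa x_k^\pm),\qquad S_n=\frac1{2\sqrt n}\sum_{k\le n}\sum_\pm\phi_d(n^\kappa x_k^\pm)e_k^\pm .$$

**Lemma 3.** *(a) If $F$ is continuous, possibly vector valued, and of polynomial growth, then $\pi_\ell^\varepsilon(F)\Rightarrow\pi^\varepsilon(F)$ for any $\ell=\ell_n\to\infty$.*

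*(b) The vector $X$ has a density, and $\pi^\varepsilon(\phi_j\phi_j^{\mathsf T})$ is almost surely positive definite for each $j$.*

*(c) $(M_n,S_n)\Rightarrow(M,S)$. If $\kappa<1/4$, the conditional law of $S$ given $M$ is $N(0,s^2M)$. If $\kappa=1/4$, then $S$ is given by (3).*

*Proof.* (a) By Lemma 1, we may take $F$ bounded and Lipschitz. Note that
$$\ell^\kappa x_k^\pm=(k/\ell)^{-\kappa}(z_k\pm Ck^{\kappa-\nu}u_k).$$
Put $\bar F(t,z)=\mathsf EF(t^{-\kappa}(z+C_0u))$. Subtracting conditional means leaves a martingale of variance $O(1/\ell)$, so
$$\pi_\ell^\varepsilon(F)=\frac1\ell\sum_{\varepsilon\ell<k\le\ell}\bar F(k/\ell,z_k)+o_P(1).$$
If $\eta=1$, then $t_k-t_\ell=\log(k/\ell)+o(1)$. Lemma 2 and stationarity give the limit $\int_\varepsilon^1\bar F(t,Z(\log t))\,dt=\pi^\varepsilon(F)$.

If $\eta<1$, cut the indices into consecutive blocks of length $L+o(1)$ on the clock $t_k$. Each block has $O(\ell^\eta)=o(\ell)$ indices, so $k/\ell$ and $h_k$ are asymptotically constant on it. Lemma 2 applies to every sequence of blocks. Hence, uniformly over blocks, the $L^1$ distance between the block average and $\mathsf E\bar F(k/\ell,Z(0))$ is at most
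$$\sup_{t\in[\varepsilon,1]}\mathsf E\Big|\frac1L\int_0^L\bar F(t,Z(r))\,dr-\mathsf E\bar F(t,Z(0))\Big|+o(1).$$
The supremum is $O(L^{-1/2})$, because the correlations of $Z$ decay exponentially. Summing over blocks and letting $L\to\infty$ proves (a).

(b) Let $N$ be the length of $\phi_j$. Take copies $(X_i,U_i)$, $i\le N$, of $(X,U)$ that are conditionally independent given $\mathcal Z$. The vector $(X_1,\dots,X_N)$ has a density. For $\omega=0$, this follows from the continuous radial factor and orthogonal invariance. For $\omega>0$, it follows because the values of $Z$ at distinct times form a nondegenerate Gaussian vector.

The determinant $\det[\phi_j(X_1),\dots,\phi_j(X_N)]$ is a nonzero polynomial in these variables, so it is almost surely nonzero. Gram's identity now gives
$$\det\pi^\varepsilon(\phi_j\phi_j^{\mathsf T})=\frac1{N!}\,\mathsf E\Big[\det[\phi_j(X_1),\dots,\phi_j(X_N)]^2\prod_i\mathbf 1\{U_i>\varepsilon\}\ \Big|\ \mathcal Z\Big]>0 .$$

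(c) By Lemma 1, the indices $k\le\varepsilon n$ contribute $O_P(\varepsilon^{1-2d\kappa})$ to $M_n$ and to the predictable variation of $S_n$, uniformly in $n$ and $\varepsilon$. The corresponding parts of the limits also vanish as $\varepsilon\to0$. By Lenglart's inequality, it suffices to treat the sums over $k>\varepsilon n$.

If $\eta<1$ or $\nu<\rho$, the limit in (a) is deterministic. The predictable variation of the truncated $S_n$ is $s^2\pi_n^\varepsilon(\phi_d\phi_d^{\mathsf T})+o_P(1)$. Its summed conditional $q$th moments are $O_P(n^{1-q/2})$. The martingale CLT applies.

Now let $\eta=1$ and $\rho\le\nu$. If $\rho<\nu$, then $k^{\kappa-\nu}\to0$, and the truncated $S_n$ equals
$$\sum_{\varepsilon n<k\le n}(k/n)^{1/2}\phi_d\big((k/n)^{-\kappa}z_k\big)\sqrt{h_k}\,\bar e_k+o_P(1).$$
If $\rho=\nu$, then $\phi_d$ is affine, and there is the additional term $\big(0,\ C\sum(k/n)^{1/4}\sqrt{h_k}\,\delta_ku_k\big)$. These sums are stochastic integrals against $\bar W^j$ and $W^j$, with $j=\lfloor\varepsilon n\rfloor+1$. By Lemma 2 and the Kurtz–Protter theorem, they converge jointly with the truncated $M_n$.

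For $\rho=\nu$ this gives (3). For $\rho<\nu$ it gives $S=s\int_{-\infty}^0e^{r/2}\phi_d(e^{-\kappa r}Z(r))\,d\bar W(r)$. Since $\bar W$ is independent of $Z$, this has conditional law $N(0,s^2M)$ given $Z$. ∎

## Appendix B. Proofs

### B.1 Proofs of Theorems 1 and 2

**Step 1: the normal equations.** Rewrite the fit in monomials centered at the minimizer. This leaves $\hat Q_n$ and $\hat K_n$ unchanged. It replaces $G_0=I$ by a matrix $\Lambda$ whose eigenvalues stay in a compact subset of $(0,\infty)$.

Let $\beta$ hold the Taylor coefficients of $\mu$ up to degree $m$, and let $\hat\beta$ hold the fitted coefficients. The remainder $R=\mu-\phi_m^{\mathsf T}\beta$ is $o(\|x\|^m)$, uniformly in $n$. By (5), on an event of probability arbitrarily close to one,
$$|R(x_k^\pm)|\le\varpi_k\|x_k^\pm\|^m\quad\text{for all }k, \tag{6}$$
for a deterministic sequence $\varpi_k\to0$.

Call a degree $j\le m$ *low*, *critical* or *high* according as $j\kappa<1/2$, $j\kappa=1/2$ or $j\kappa>1/2$. In these three cases put $D_j=n^{1/2-j\kappa}$, $\sqrt{\log n}$ and $1$, respectively. Then $D_j^2\asymp\sum_{k\le n}k^{-2j\kappa}$.

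Let $D$ be the diagonal matrix with entry $D_j$ at each monomial of degree $j$. Put $\Gamma=D^{-1}G_nD^{-1}$ and $\xi=D(\hat\beta-\beta)$. The normal equations read
$$\Gamma\xi=\mathcal S+\mathcal R, \tag{7}$$
where
$$\mathcal S=\tfrac12D^{-1}\sum_{k,\pm}\phi_m(x_k^\pm)e_k^\pm,\qquad \mathcal R=D^{-1}\Big(\tfrac12\sum_{k,\pm}\phi_m(x_k^\pm)R(x_k^\pm)-\Lambda\beta\Big).$$
Lemma 1 and Lenglart's inequality give $\mathcal S=O_P(1)$. The low part of $\mathcal S$ is $S_n$.

**Step 2: $\Gamma^{-1}=O_P(1)$.** By Lemma 1, an entry of $\Gamma$ joining degrees $i$ and $j$ is
$$O_P\Big((D_iD_j)^{-1}\sum_{k\le n}k^{-(i+j)\kappa}\Big).$$
So the low–critical and critical–high entries are $O_P((\log n)^{-1/2})$. The low–high entries are $o_P(1)$, because $k^{-(i+j)\kappa}=o(k^{-1/2-i\kappa})$ for $i$ low and $j$ high.

It remains to bound the inverses of the diagonal blocks. The low block is $M_n+o_P(1)$, which is covered by Lemma 3. The high block dominates the corresponding block of $\Lambda$.

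For the critical block, let $\psi$ be the vector of monomials of the critical degree. By homogeneity, the iterations $2^{i-1}<k\le2^i$ contribute exactly $\pi_{2^i}^{1/2}(\psi\psi^{\mathsf T})$ to $G_n$. Fix $\varepsilon>0$. By Lemma 3(a,b), there is $c>0$ with the following property: among the indices $i\le\log_2n$, the expected fraction whose contribution has least eigenvalue below $c$ is at most $\varepsilon+o(1)$. By Markov's inequality, with probability at least $1-2\varepsilon-o(1)$, at least half of the contributions dominate $cI$. The critical block of $\Gamma$ therefore has inverse $O_P(1)$.

**Step 3: the low coefficients.** For a low degree $i$, (6) and $m\kappa\ge1/2$ show that the corresponding entries of $\mathcal R$ are
$$O_P\Big(D_i^{-1}\Big(1+\sum_{k\le n}\varpi_kk^{-1/2-i\kappa}\Big)\Big)=o_P(1).$$

If $m\kappa>1/2$, the other entries of $\mathcal R$ are $O_P(1)$, because the relevant series converge. Then $\xi=O_P(1)$.

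If $m\kappa=1/2$, the only degree that is not low is $m$, and it is critical. Its entries of $\mathcal R$ are $O_P((\log n)^{-1/2}(1+\sum_{k\le n}\varpi_k/k))=o_P(\sqrt{\log n})$. Then $\xi=o_P(\sqrt{\log n})$.

In both cases, Step 2 shows that the off-diagonal blocks contribute $o_P(1)$ to the low rows of (7). Hence
$$\xi_{\rm low}=M_n^{-1}S_n+o_P(1)\Rightarrow M^{-1}S, \tag{8}$$
jointly with $M_n$. These bounds also show that all fitted coefficients are $O_P(1)$. Since $\kappa\le1/4$, degree two is low or critical, so the quadratic coefficients are consistent.

**Step 4: minimization.** It follows that $\nabla^2\hat Q_n=H+o_P(1)$, uniformly on $\|x\|\le2/\log n$. Write $\xi_0$ and $\xi_1$ for the constant and linear parts of $\xi$. Then
$$\hat Q_n(0)=\mu^*+n^{-1/2}\xi_0,\qquad\nabla\hat Q_n(0)=n^{\kappa-1/2}\xi_1 .$$
Since $\theta_n=O_P(n^{-\kappa})$, with probability tending to one the search region lies in that ball and contains $\{\|x\|\le1/(2\log n)\}$. Strong convexity and Taylor's formula give $\hat\theta_n=O_P(n^{\kappa-1/2})$ and
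$$\sqrt n(\hat\mu_n-\mu^*)=\xi_0-\tfrac12n^{2\kappa-1/2}\,\xi_1^{\mathsf T}H^{-1}\xi_1+o_P(1). \tag{9}$$
Together with (8) and Lemma 3(c), this gives the limit laws of $\hat\mu_n$ in both theorems.

**Step 5: studentization.** We have $(y_k^+-y_k^-)/2=\delta_k+O(c_k)$. The variables $\delta_k^2$ have bounded moments of order $q/2>1$, and their conditional means tend to $s^2$. The weak law for martingale differences gives $v_n\to s^2$ in probability.

Let $\kappa<1/4$, and put $w=\sqrt nD^{-1}\phi_m(\hat\theta_n)$, so that $\hat K_n=w^{\mathsf T}\Gamma^{-1}w$. The constant entry of $w$ is $1$. Since $D_j\ge n^{1/2-j\kappa}$ for $n\ge3$, an entry of degree $j\ge1$ is at most $(n^\kappa\|\hat\theta_n\|)^j=o_P(1)$ in absolute value. By Step 2, $\hat K_n=(M_n^{-1})_{00}+o_P(1)$. This completes the proof of Theorem 1.

**Step 6: the critical interval.** Let $\kappa=1/4$. Given $W$, the vector $S$ in (3) is Gaussian with covariance
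$$s^2\int_0^1\phi_1\phi_1^{\mathsf T}\big(t^{-1/4}Z(\log t)\big)\,dt .$$
This matrix is positive definite, by the proof of Lemma 3(b) with $C_0=0$. Thus $M^{-1}S$ has a density, and $\Psi(M^{-1}S)$ has no atoms.

Construct the limits for all values of $(H,s)$ from the same Brownian motions, using $Z(r)=-\omega\int_{-\infty}^re^{-B(r-r')}dW(r')$. On the open set where $B\succ0$ and $s>0$, $Z(r)$ is $L^2$-continuous in $(H,s)$, uniformly in $r$. Hence $M$ and $S$ are continuous in probability, and $\mathcal L$ is weakly continuous in $(H,s)$.

The plug-in parameters are consistent by Steps 4 and 5. Since the limit has no atoms, the plug-in distribution function converges uniformly in probability. Its value at $\sqrt n(\hat\mu_n-\mu^*)$ is therefore asymptotically uniform on $(0,1)$, and its quantiles are $O_P(1)$. This proves Theorem 2. ∎

### B.2 Proof of Proposition 1

By the Cauchy–Schwarz inequality, $1/K$ is the Christoffel function of the limit design at the origin:
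$$1/K=\min\big\{\mathsf E[Q(X)^2\mid\mathcal Z]:\ \deg Q\le d,\ Q(0)=1\big\}.$$
This minimum is unchanged by an invertible linear transformation of $X$. In the stated cases the conditioning is trivial. We may take $X=U^{-\kappa}u$ when $\nu<\rho$. When $\rho<\nu$, we may take the same expression with $u$ replaced by an $N(0,I/p)$ vector, whose norm has fourth moment $1+2/p$.

Averaging $Q$ over the orthogonal group preserves the constraints and does not increase the objective. So $Q$ may be taken to be a polynomial in $\|x\|^2$, involving only the powers $j$ with $4j\kappa<1$.

For (a), we use Müntz's distance formula (Borwein and Erdélyi, 1995, Section 4.2). For distinct exponents $\lambda_j>-1/2$, the distance in $L^2(0,1)$ from $1$ to the span of the functions $t^{\lambda_j}$ is $\prod_j|\lambda_j|/(1+\lambda_j)$. Taking $\lambda_j=-2j\nu$ proves (a).

For (b), only the powers $j=0,1$ occur. With $V=\|X\|^2$, we get $1/K=1-(\mathsf EV)^2/\mathsf EV^2$. Here $\mathsf EV=1/(1-2\kappa)$ and $\mathsf EV^2=\beta_4/(1-4\kappa)$. ∎

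### B.3 Proof of Proposition 2

The hypotheses allow a choice $\zeta>1/4$ in Lemma 1. The third derivatives of $\mu$ are uniformly continuous, so
$$\bar y_k=\mu^*+\tfrac12c_k^2u_k^{\mathsf T}H_nu_k+\bar e_k+O\big(\|\theta_k\|^2+c_k^2\|\theta_k\|\big)+o(c_k^3).$$
Put $\chi_k=u_k^{\mathsf T}H_nu_k-\|u_k\|^2\operatorname{tr}H_n/p$. This variable is bounded, and $\mathsf E[\chi_k\mid\|u_k\|]=0$. Since $\nu\ge1/6$,
$$\bar y_k=\mu^*+\frac{\operatorname{tr}H_n}{2p}\,c_k^2\|u_k\|^2+\bar e_k+\tfrac12c_k^2\chi_k+\varrho_k,\qquad|\varrho_k|\le o(k^{-1/2})\big(1+\|k^\zeta\theta_k\|\big)^2 .$$
The regression reproduces the first two terms exactly. Let $f_k=(1,(k/n)^{-2\nu}\|u_k\|^2)^{\mathsf T}$ be the rescaled regressors.

Since $\nu<1/4$, Lemma 1 gives $n^{-1/2}\sum f_k\varrho_k=o_P(1)$. The centered sum $n^{-1/2}\sum f_kc_k^2\chi_k$ has variance $O(n^{-1}\sum(k/n)^{-4\nu}c_k^4)=o(1)$.

Let $\tilde M$ be the second-moment matrix of $(1,V)$, where $V=U^{-2\nu}\|u\|^2$. Discard the indices $k\le\varepsilon n$ as in Lemma 3(c). The law of large numbers and the martingale CLT give
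$$\frac1n\sum f_kf_k^{\mathsf T}\to\tilde M\ \text{ in probability},\qquad \frac1{\sqrt n}\sum f_k\bar e_k\Rightarrow N(0,s^2\tilde M).$$
The intercept therefore has limiting variance $s^2(\tilde M^{-1})_{00}$, which equals $s^2K$ by Appendix B.2. ∎

### B.4 Proof of Theorem 3

Place the origin at the minimizer of the fixed function $\mu$.

**A submodel for (a) and (b).** Put
$$\mu_{n,b}(x)=\mu(x)+n^{-1/2}b^{\mathsf T}\phi_d(n^\kappa x).$$
Since $d\kappa<1/2$, $\mu_{n,b}\to\mu$ in $C^m$ for each $b$. Its minimizer is $O(n^{\kappa-1/2})$. As in (9), $\sqrt n(\min\mu_{n,b}-\mu^*)\to\Psi_\kappa(b)$, where $\Psi_\kappa(b)=b_0$ if $\kappa<1/4$ and $\Psi_{1/4}=\Psi$.

The sampling rule does not depend on $b$. The log-likelihood of the record is therefore a linear function of $b$ minus $b^{\mathsf T}M_nb/(2s^2)$, up to a term free of $b$. Under the prior $N(0,\varsigma^2I)$, the posterior is Gaussian with precision matrix $s^{-2}M_n+\varsigma^{-2}I$.

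Lemma 3 applies to $\mu_{n,b}$ after recentering at its minimizer. This translates the rescaled queries by $O(n^{2\kappa-1/2})$. Hence, for every $b$, we have $M_n\Rightarrow M$ if $\kappa<1/4$, and $M_n=O_P(1)$ if $\kappa=1/4$. By dominated convergence, the same statements hold under the joint law $\bar{\mathsf P}_n$ of $b$ and the record.

Put $T_n=\sqrt n(\check\mu_n-\mu^*)$. For any $t'>t$, Fatou's lemma gives
$$\mathcal P(t)\le\liminf_n\bar{\mathsf P}_n\{|T_n-\Psi_\kappa(b)|\le t'\}. \tag{10}$$

**(a)** The posterior variance of $b_0$ is $V_n=[(s^{-2}M_n+\varsigma^{-2}I)^{-1}]_{00}$. An interval of length $2t'$ has posterior probability at most $2\Phi(t'/\sqrt{V_n})-1$, where $\Phi$ is the standard normal distribution function. Take expectations and use (10). Then let $n\to\infty$, $\varsigma\to\infty$ and $t'\downarrow t$, in that order. This proves the bound. Theorem 1 gives equality for $\hat\mu_n$.

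**(b)** Take $\varsigma=1$ and $t'=t+1$. Condition on the record and on all coordinates of $b$ except the first coordinate of $b_1$. That coordinate is Gaussian, with variance at least $(1+s^{-2}\|M_n\|)^{-1}$.

Thus $T_n-\Psi(b)$ has the conditional law of $Q(\mathcal N)$, for a quadratic polynomial $Q$. By tightness of $M_n$, there is $c>0$ such that, for large $n$, the leading coefficient of $Q$ is at least $c$ with probability at least $1/2$.

On that event, put $r=\sqrt{3t'/c}$. For every $y$,
$$Q(y+r)-2Q(y)+Q(y-r)\ge6t' ,$$
so $|Q|>t'$ at one of these three points. Letting $y$ range over $[0,1]$ shows that $\{|Q|>t'\}\cap[-r,r+1]$ has Lebesgue measure at least $1/3$. Its standard normal probability is at least $e^{-1-r^2}/(3\sqrt{2\pi})$. By (10),
$$1-\mathcal P(t)\ge\frac{e^{-1-3(t+1)/c}}{6\sqrt{2\pi}} .$$
A locally uniform normal limit would make $1-\mathcal P(t)$ decay faster than every exponential. This proves (b).

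**(c)** Choose $\kappa'\in(\kappa,1/(2m))$. Let $N_n$ count the points $x_k^\pm$, $k\le n$, within distance $n^{-\kappa'}$ of the origin.

Let $F$ be any bounded continuous nonnegative function that equals one near the origin. For large $n$, $N_n/(2n)\le\varepsilon+\pi_n^\varepsilon(F)$. By Lemma 3(a) and $\mathsf P\{X=0\}=0$, it follows that $\mathsf E_\mu N_n=o(n)$.

Choose $\ell_n\to\infty$ so slowly that $\ell_n^2\,\mathsf E_\mu N_n/n\to0$ and $\ell_nn^{m\kappa'-1/2}\to0$. Let $\chi$ be a smooth function supported in the unit ball, with $0\le\chi\le\chi(0)=1$. For an integer $i\ge0$, put
$$\mu^{(n,i)}(x)=\mu(x)-i\,\ell_nn^{-1/2}\chi(n^{\kappa'}x).$$
For fixed $i$, this sequence tends to $\mu$ in $C^m$, and its minimum is $\mu^*-i\ell_nn^{-1/2}$. The chain rule for relative entropy gives
$$\mathrm{KL}\big(\mathsf P_\mu\,\|\,\mathsf P_{\mu^{(n,i)}}\big)\le\frac{\tau\,i^2\ell_n^2}{2\sigma^2n}\,\mathsf E_\mu N_n\to0 .$$
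By Pinsker's inequality, the total variation distances tend to zero as well.

Fix an integer $N$. For large $n$, the events $\{\sqrt n|\check\mu_n-\min\mu^{(n,i)}|\le t\}$, $0\le i<N$, are disjoint. Their probabilities under the respective laws therefore sum to at most $1+o(1)$. Hence $\mathcal P(t)\le1/N$. Since $N$ is arbitrary, $\mathcal P(t)=0$. ∎
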